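# Proximal Point-Like Method with Order-Optimal Error for Updating Mass and Stiffness Matrices from Inexact Modal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Wang proved that a proximal point-like method solves the sparse positive semidefinite model updating problem whenever a Lagrangian multiplier exists. Their theorem takes the modal data as exact, although arbitrarily small measurement errors can move the solution by a fixed amount. We regularize their iteration and combine several runs with weights that cancel both positive and negative powers of the regularization parameter. Suppose that the zero patterns are correct, that a bound $\delta$ on the data errors is known, and that arithmetic is exact. For every instance and all sufficiently small $\delta$, the resulting method recovers the exact-data mass and stiffness matrices with error at most $C\delta$ in $O(\log^3(1/\delta))$ steps. No multiplier, Slater point or strict complementarity is required. The constant $C$ and the threshold for $\delta$ depend on the instance. For each $d\geqslant1$ we give an instance of order $3d+3$ on which, of any two consecutive iterates of the original method, at least one has error no smaller than a constant times $\delta^{2^{-d}}$. We also show that, for an instance with nonzero solution, no method has error $o(\delta)$ at more than countably many of its rescalings.

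**Key words:** model updating; proximal point method; inexact modal data; optimal matrix pencil approximation; Laurent series

## 0 Introduction

The analytical mass and stiffness matrices $M_a,K_a\in\mathrm R^{n\times n}$ of an undamped structure rarely reproduce the results of a vibration test. Let the columns of $X_e\in\mathrm R^{n\times m}$ be mode shapes of the structure, and let the diagonal matrix $\Lambda_e$ contain the squared frequencies. The smallest correction that reproduces these modes and keeps the matrices sparse and positive semidefinite solves

$$\begin{aligned}&\min\ \tfrac12\|M-M_a\|_{\mathrm F}^2+\tfrac12\|K-K_a\|_{\mathrm F}^2\\&\ \text{s.t. } KX_e=MX_e\Lambda_e,\quad M\geqslant0,\quad K\geqslant0,\quad M*T_M=0,\quad K*T_K=0\end{aligned}\tag{1}$$

Here $M_a,K_a$ are symmetric, $*$ is the Hadamard product, and the 0-1 matrices $T_M,T_K$ mark the zero entries of $M_a,K_a$.

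Baruch [2] corrected the stiffness matrix in closed form, and Kabe [3] preserved its connectivity. Yuan [4] treated sparsity and semidefiniteness together by a proximal point method, and Yuan and Dai [5] corrected both matrices by a subgradient method. Dai and Wang [1] rewrote problem (1) as a matrix linear variational inequality and proposed a proximal point-like iteration, which we call the *basic method*. Their main result (Ref. [1], Theorem 3) is that it converges provided that the variational inequality has a solution, that is, provided that a Lagrangian multiplier exists.

The basic method is a relaxed primal-dual hybrid gradient method [6-7]. For the unrelaxed method, Malitsky [8] proved convergence results for averaged primal iterates without multipliers. For semidefinite programs, Jiang [9] characterized uniform local linear convergence by metric subregularity, and Ding and Yang [10] obtained linear convergence of a log-determinant variant under strict complementarity. These results describe convergence to the solution of the problem that is supplied to the algorithm.

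In model updating the supplied modes carry errors of some size $\delta$, and the supplied problem may have a very different solution (Example 1). The usual remedies are penalization and early stopping; see Ref. [12] for a recent analysis of primal-dual iterations with noisy data. When a multiplier exists, the standard estimate for convex regularization gives an error $O(\sqrt\delta)$ for strongly convex objectives [11]. Without a constraint qualification, semidefinite systems satisfy only Hölder error bounds, with exponent $2^{-d}$, where $d$ is the singularity degree [13-14].

In this paper we remove both the multiplier assumption and the assumption of exact data, and obtain the order $\delta$. Theorem 2 shows that, for every instance of problem (1) and all sufficiently small known $\delta$, a modification of the basic method returns the exact-data solution with error at most $C\delta$. If a multiplier exists, one is recovered to the same order. The zero patterns are assumed correct, arithmetic is exact, and the constants depend on the instance. Theorem 3 shows that penalization and early stopping can be limited to the order $\delta^{2^{-d}}$, so some modification is needed. Theorem 4 shows that the order $\delta$ is optimal.

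The idea is as follows. After a change of variable, the regularized solution for exact data is a Taylor series whose constant term is the desired solution. For measured data it is a Laurent series on an annulus, and its constant term is only $O(\delta)$ away. That term can be extracted from runs with real, positive regularization parameters.

Several ingredients are known. Extrapolation along penalty and regularization paths appears in Refs. [15-16], and the elimination of growing as well as decaying powers is classical [17]. Basu and Mohammad-Nezhad [18] studied analytic reparametrizations of the semidefinite central path. Morgan, Sommese and Wampler [19] computed singular endpoints of homotopy paths by Cauchy integrals, which is the closest precedent for our use of a mean over a circle. Our parameter selection is a variant of Lepskii's rule [20]. Kahan [21] and Zeng [22] stabilized ill-posed algebraic problems by identifying the degenerate manifold that contains the exact data. A computed semi-algebraic stratification could serve the same purpose here, but our method identifies no rank, face or stratum. To our knowledge, the perturbation estimate on an annulus and the resulting $O(\delta)$ bound for a proximal iteration are new.

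We use the following notation. $E$ is the space of pairs $x=(M,K)$ of symmetric matrices, identified with the matrices $\mathrm{diag}(M,K)$ of order $2n$. The self-dual cone of positive semidefinite pairs is $\mathcal C$, and $x>0$ means positive definite. The symbol $\|\cdot\|$ denotes the Frobenius norm or the induced operator norm, and $\|\cdot\|_2$ the spectral norm. Real linear maps are extended to complex arguments by linearity.

Section 1 fixes the error model and recalls the basic method. Section 2 studies the regularized problem. Section 3 presents the method and proves the error bound. Section 4 contains examples and lower bounds, and Section 5 concludes.

## 1 Preliminaries

### 1.1 Reformulation of problem (1)

Put $a=(M_a,K_a)$ and

$$\mathcal Ax=(KX_e-MX_e\Lambda_e,\ M*T_M,\ K*T_K)$$

Problem (1) asks for the projection $x^*$ of $a$ onto the closed convex cone $\mathcal C\cap\ker\mathcal A$. Thus $x^*$ exists, is unique, and satisfies

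$$\langle x-x^*,x^*-a\rangle\geqslant0\qquad\forall x\in\mathcal C\cap\ker\mathcal A\tag{2}$$

The solution set $\Omega^*$ of the variational inequality in Ref. [1] consists of the pairs $(x^*,y)$ with

$$x^*-a-\mathcal A^*y\in\mathcal C,\qquad\langle x^*,x^*-a-\mathcal A^*y\rangle=0\tag{3}$$

This set may be empty.

The algorithm receives the correct $T_M,T_K$ and measured data $a^\delta\in E$, $X^\delta$, $\Lambda^\delta$. We call these data *$\delta$-admissible* if

$$\|a^\delta-a\|\leqslant\delta,\qquad\|X^\delta-X_e\|_2^2+\|X^\delta\Lambda^\delta-X_e\Lambda_e\|_2^2\leqslant\delta^2\tag{4}$$

A superscript $\delta$ marks objects formed from the measured data. The Cauchy-Schwarz inequality gives $\|\mathcal A^\delta-\mathcal A\|\leqslant\delta$. Throughout, $\delta\leqslant1$.

We need the following standard consequence of the Newton-Puiseux theorem.

**Lemma 1** [23] Let $f:(0,1)\to\mathrm R^k$ be bounded and semi-algebraic. There are an integer $q_0\geqslant1$ and a function $\xi$, holomorphic near $0$, such that $f(w^{q_0})=\xi(w)$ for all small $w>0$.

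### 1.2 The basic method

Let $R$ multiply the two blocks of $x$ by $r_1,r_2>0$, and let $S$ multiply the three blocks of $y$ by $s,t_1,t_2>0$. For $u=(x,y)$ define the self-adjoint operator

$$Hu=(Rx-\mathcal A^*y,\ Sy-\mathcal Ax)$$

With $P_{\mathcal C}$ the projection onto $\mathcal C$, one step $u\mapsto u^+$ of the basic method is

$$\begin{aligned}\tilde y&=y-S^{-1}\mathcal Ax\\ \tilde x&=(I+R)^{-1}P_{\mathcal C}\big(Rx+a+\mathcal A^*(2\tilde y-y)\big)\\ u^+&=u-\gamma(u-\tilde u)\end{aligned}\tag{5}$$

In Section 3 we assume that $\gamma\in(0,2)$ is fixed and that

$$\lambda_-\|u\|^2\leqslant\langle u,H^\delta u\rangle\leqslant\lambda_+\|u\|^2\tag{6}$$

where $\lambda_\pm>0$ do not depend on $\delta$ or on the measurement. This is a condition on the parameters only. By Theorem 2 of Ref. [1], it holds with $\lambda_-=1$ for

$$r_1=2+2\|X^\delta\Lambda^\delta\|_2^2,\qquad r_2=2+2\|X^\delta\|_2^2,\qquad s=t_1=t_2=2$$

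## 2 Regularized Problem and Its Continuation to an Annulus

For $\mu>0$, let $x(\mu)$ minimize

$$\frac12\|x-a\|^2+\frac1{2\mu}\|\mathcal Ax\|^2-\mu\ln\det x\tag{7}$$

over $x>0$. This function is strictly convex and tends to infinity at the boundary and at infinity. Hence $x(\mu)$ is the unique positive definite solution of

$$G(x,\mu):=x-a+\mu^{-1}\mathcal A^*\mathcal Ax-\mu x^{-1}=0\tag{8}$$

Put $y(\mu)=-\mu^{-1}\mathcal Ax(\mu)$ and $u(\mu)=(x(\mu),y(\mu))$. Then $u(\mu)$ is a zero of

$$F_\mu(u)=(x-a-\mathcal A^*y-\mu x^{-1},\ \mathcal Ax+\mu y),\qquad x>0$$

**Lemma 2** (1) For $0<\mu\leqslant1$, $\|x(\mu)\|^2\leqslant\|a\|^2+4n$ and $\|u(\mu)\|^2\leqslant(\|a\|^2+4n)/\mu$.

(2) $x(\mu)\to x^*$ as $\mu\to0$.

(3) If $\Omega^*\neq\varnothing$, then $y(\mu)$ is bounded, and every cluster point of $u(\mu)$ as $\mu\to0$ lies in $\Omega^*$.

**Proof** Write $x=x(\mu)$ and $y=y(\mu)$. The inner product of Eq. (8) with $x$ gives

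$$\|x\|^2+\mu\|y\|^2=\langle a,x\rangle+2n\mu\leqslant\tfrac12\|a\|^2+\tfrac12\|x\|^2+2n\mu$$

which proves (1).

Since $\langle x^*,x^{-1}\rangle\geqslant0$, the inner product of Eq. (8) with $x-x^*$ gives

$$\langle x-x^*,x-a\rangle+\mu^{-1}\|\mathcal Ax\|^2\leqslant2n\mu$$

Therefore every cluster point $\bar x$ is feasible and satisfies $\langle\bar x-x^*,\bar x-a\rangle\leqslant0$. Subtracting Eq. (2) yields $\bar x=x^*$, which proves (2).

Let $(x^*,y')\in\Omega^*$ and $Z'=x^*-a-\mathcal A^*y'$. By Eqs. (3) and (8),

$$\|x-x^*\|^2+\mu\langle y,y-y'\rangle=\langle x-x^*,\mu x^{-1}-Z'\rangle\leqslant2n\mu$$

so $y$ is bounded. Finally, $x-a-\mathcal A^*y=\mu x^{-1}$ belongs to $\mathcal C$ and has inner product $2n\mu$ with $x$. Passing to the limit gives Eq. (3). ∎

The next lemma is the key estimate. The barrier in Eq. (7) is what allows it to hold without strict complementarity.

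**Lemma 3** There are an integer $q_0\geqslant1$ and numbers $\mu_0\in(0,1/2]$, $p_0\geqslant1$, depending only on $a$ and $\mathcal A$, with the following properties.

(1) There is a function $\xi$, holomorphic near the disc $|w|^{q_0}\leqslant\mu_0$, with $\xi(0)=x^*$ and $\xi(w)=x(w^{q_0})$ for positive $w$ in the disc. Put $\eta(w)=-w^{-q_0}\mathcal A\xi(w)$ and $U=(\xi,\eta)$. If $\Omega^*\ne\varnothing$, then $\eta$ is also holomorphic at $0$, and $y^*:=\eta(0)$ satisfies $(x^*,y^*)\in\Omega^*$.

(2) Let $0<\nu<\mu_0$ and $\delta\leqslant\nu^{p_0}$. For all $\delta$-admissible data there is a function $U^\delta$, holomorphic on the annulus $\mathcal W=\{w:\nu<|w|^{q_0}<\mu_0\}$, such that $U^\delta(w)=u^\delta(w^{q_0})$ for positive $w\in\mathcal W$ and

$$\|U^\delta(w)-U(w)\|\leqslant\delta\nu^{-p_0}\qquad\forall w\in\mathcal W\tag{9}$$

**Proof** The graph of $x(\mu)$ is described by $\mu>0$, $x>0$ and the polynomial equation $(\mu(x-a)+\mathcal A^*\mathcal Ax)x=\mu^2I$. It is therefore semi-algebraic, and Lemmas 1 and 2 provide $\xi$. If $\Omega^*\neq\varnothing$, the meromorphic function $\eta$ is bounded for small $w>0$, so it has no pole at $0$. Lemma 2(3) completes the proof of (1).

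For (2), write $\mu=w^{q_0}$. The derivative of $G(\cdot,\mu)$ at $\xi(w)$ is the operator

$$\mathcal D(w)Z=Z+\mu^{-1}\mathcal A^*\mathcal AZ+\mu\,\xi^{-1}Z\xi^{-1}$$

on the complexification of $E$. For small $w>0$, both $\xi(w)$ and $\mathcal D(w)$ are positive definite. Their determinants are thus meromorphic and not identically zero, so their inverses are meromorphic at $0$. After decreasing $\mu_0$, there is $b\geqslant1$ such that

$$\|\xi(w)^{-1}\|_2\leqslant|\mu|^{-b},\qquad\|\mathcal D(w)^{-1}\|\leqslant|\mu|^{-b}\qquad(0<|\mu|\leqslant\mu_0)$$

By the identity theorem, $G(\xi(w),w^{q_0})=0$ on this punctured disc.

Put $\beta=\nu^{-b}$. On $\mathcal W$, the quantities $\|\xi^{-1}\|_2$, $\|\mathcal D^{-1}\|$ and $|\mu|^{-1}$ are at most $\beta$. Since $\xi$ is bounded, Eq. (4) gives a constant $C_1\geqslant1$, depending only on the exact data, such that

$$\|\mu^{-1}((\mathcal A^\delta)^*\mathcal A^\delta-\mathcal A^*\mathcal A)\|\leqslant C_1\delta\beta,\qquad\|G^\delta(\xi,\mu)\|\leqslant C_1\delta\beta$$

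Suppose that $28C_1\delta\beta^6\leqslant1$, and put $\rho=2C_1\delta\beta^2$, so that $\rho\leqslant1/(2\beta)$. For $\|Z\|\leqslant\rho$, the matrix $\xi+Z$ is invertible, and

$$\|(\xi+Z)^{-1}\|_2\leqslant2\beta,\qquad\|(\xi+Z)^{-1}-\xi^{-1}\|_2\leqslant2\beta^2\rho$$

Hence the derivative of $G^\delta(\cdot,\mu)$ at $\xi+Z$ differs from $\mathcal D$ by at most $C_1\delta\beta+6\beta^3\rho$ in norm.

On the ball $\|Z\|\leqslant\rho$, define

$$\Phi_w(Z)=Z-\mathcal D(w)^{-1}G^\delta(\xi(w)+Z,w^{q_0})$$

The preceding bounds give

$$\|\Phi_w(0)\|\leqslant\rho/2,\qquad\|\Phi_w'(Z)\|\leqslant C_1\delta\beta^2+12C_1\delta\beta^6<1/2$$

Thus $\Phi_w$ is a contraction of the ball into itself. Its iterates starting at $0$ are holomorphic in $w$ and converge uniformly on $\mathcal W$. The limit $Z(w)$ is holomorphic, satisfies $\|Z(w)\|\leqslant\rho$, and solves $G^\delta(\xi+Z,\mu)=0$.

For positive $w$ all iterates are real, and the least eigenvalue of $\xi(w)$ is at least $1/\beta>\rho$. So $\xi+Z$ is positive definite and, by uniqueness, equals $x^\delta(\mu)$.

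Define $U^\delta=(\xi+Z,\,-\mu^{-1}\mathcal A^\delta(\xi+Z))$. Then

$$\|U^\delta-U\|\leqslant\rho+\beta\big(\delta\|\xi\|+(\|\mathcal A\|+1)\rho\big)\leqslant C_2\delta\beta^3$$

where $C_2$ depends only on the exact data. Choose $p_0$ so that $\nu^{-p_0}\geqslant\max\{28C_1\beta^6,C_2\beta^3\}$ for all $\nu\leqslant1/2$. Then $\delta\leqslant\nu^{p_0}$ implies the smallness condition used above, and Eq. (9) follows. ∎

## 3 Proximal Point-Like Method for Inexact Data

For $0<\mu\leqslant1$, we replace the proximal subproblem of the basic method by

$$F^\delta_\mu(\tilde u)+H^\delta(\tilde u-u)=0,\qquad u^+=u-\gamma(u-\tilde u)\tag{10}$$

Its solution is explicit. First compute

$$\tilde y=(S+\mu I)^{-1}(Sy-\mathcal A^\delta x),\qquad\Theta=Rx+a^\delta+(\mathcal A^\delta)^*(2\tilde y-y)$$

It remains to solve $(I+R)\tilde x-\mu\tilde x^{-1}=\Theta$ with $\tilde x>0$. If block $i$ of $\Theta$ has the spectral decomposition $Q\,\mathrm{diag}(\theta_j)Q^{\mathrm T}$, then block $i$ of $\tilde x$ is

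$$Q\,\mathrm{diag}\left(\frac{\theta_j+\sqrt{\theta_j^2+4(1+r_i)\mu}}{2(1+r_i)}\right)Q^{\mathrm T}$$

At $\mu=0$ these formulas reduce to Eq. (5). A step still costs two symmetric eigenvalue decompositions and one application each of $\mathcal A^\delta$ and its adjoint.

**Lemma 4** Let $\kappa=\min\{\gamma/(2\lambda_+),\gamma(2-\gamma)/4\}$. The iterates of Eq. (10) starting at $u^0=0$ satisfy

$$\|u^J-u^\delta(\mu)\|\leqslant\sqrt{\lambda_+/\lambda_-}\ \mathrm e^{-\kappa\mu J}\|u^\delta(\mu)\|$$

**Proof** Put $v=u-u^\delta(\mu)$, $\tilde v=\tilde u-u^\delta(\mu)$ and $\|v\|_H^2=\langle v,H^\delta v\rangle$. The map $x\mapsto-x^{-1}$ is monotone on $x>0$, and the terms of $F_\mu^\delta$ containing $\mathcal A^\delta$ are skew-adjoint. Hence

$$\langle\tilde v,H^\delta(v-\tilde v)\rangle=\langle\tilde v,F^\delta_\mu(\tilde u)-F^\delta_\mu(u^\delta(\mu))\rangle\geqslant\mu\|\tilde v\|^2\geqslant\frac\mu{\lambda_+}\|\tilde v\|_H^2$$

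It follows that

$$\begin{aligned}\|v-\gamma(v-\tilde v)\|_H^2&=\|v\|_H^2-2\gamma\langle\tilde v,H^\delta(v-\tilde v)\rangle-\gamma(2-\gamma)\|v-\tilde v\|_H^2\\&\leqslant\|v\|_H^2-4\kappa\mu\big(\|\tilde v\|_H^2+\|v-\tilde v\|_H^2\big)\leqslant(1-2\kappa\mu)\|v\|_H^2\end{aligned}$$

Iterate this inequality and use Eq. (6). ∎

We next extract the constant term of a Laurent series from values on the positive axis. For an integer $N\geqslant1$, put $h=(\ln2)/N$ and define real weights $\alpha_j$ by

$$\sum_{j=-N}^N\alpha_j\zeta^j=\prod_{i=1}^N\left(1-\frac{\zeta-2+\zeta^{-1}}{4\sinh^2(ih/2)}\right)\tag{11}$$

**Lemma 5** The weights satisfy $\sum_j|\alpha_j|\leqslant2^{7N}$. If $g(z)=\sum_{k\in\mathrm Z}g_kz^k$ is holomorphic on $1/32<|z|<32$ and $\|g\|\leqslant B$ there, then

$$\Big\|\sum_{j=-N}^N\alpha_jg(2^{j/N})-g_0\Big\|\leqslant B\,2^{-N}$$

**Proof** The absolute values of the coefficients of factor $i$ in Eq. (11) sum to $\coth^2(ih/2)$. Moreover,

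$$\coth(ih/2)\leqslant1+2/(ih)\leqslant4N/i$$

Thus $\sum_j|\alpha_j|\leqslant(4^NN^N/N!)^2\leqslant(4\mathrm e)^{2N}\leqslant2^{7N}$.

Substituting $\zeta=\mathrm e^{kh}$ in Eq. (11) gives

$$\varphi(k):=\sum_j\alpha_j2^{jk/N}=\prod_{i=1}^N\left(1-\frac{\sinh^2(kh/2)}{\sinh^2(ih/2)}\right)$$

So $\varphi$ is even, $\varphi(0)=1$, and $\varphi(k)=0$ for integers $1\leqslant|k|\leqslant N$. For $k>N$, the bounds $t\leqslant\sinh t\leqslant t\mathrm e^t$ give

$$|\varphi(k)|=\prod_{i=1}^N\frac{\sinh\frac{(k+i)h}2\,\sinh\frac{(k-i)h}2}{\sinh^2(ih/2)}\leqslant\binom{k+N}N\binom{k-1}N2^k\leqslant2^{3k+N-1}$$

By Cauchy's estimates, $\|g_k\|\leqslant B\,32^{-|k|}$. The error is therefore at most $B\,2^N\sum_{k>N}4^{-k}\leqslant B\,2^{-N}$. ∎

**Algorithm 1** Proximal point-like algorithm with two-sided extrapolation

Input: Measured data, positive integers $q,N,J$, and $\sigma\in(0,2^{-q}]$.

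(1) For $j=-N,\dots,N$, set $\mu_j=\sigma2^{qj/N}$ and perform $J$ steps of Eq. (10) with $\mu=\mu_j$, starting at $0$. Call the result $u_j$.

(2) Return $(\hat x,\hat y)=\sum_j\alpha_ju_j$.

**Theorem 1** Assume Eq. (6), and let $q_0,\mu_0,y^*$ be as in Lemma 3. There is $p\geqslant1$, depending only on the exact data and $\lambda_\pm$, with the following property. Suppose that $q$ is a multiple of $q_0$ and that

$$32^q\sigma\leqslant\mu_0,\qquad\nu:=32^{-q}\sigma,\qquad\delta\leqslant\nu^p$$

Then, for all $\delta$-admissible data and all $N,J\geqslant1$,

$$\|\hat x-x^*\|\leqslant\nu^{-p}\big(\delta+2^{-N}+2^{7N}\mathrm e^{-\kappa\nu J}\big)\tag{12}$$

If $\Omega^*\neq\varnothing$, the same bound holds for $\|\hat y-y^*\|$.

**Proof** Take $p\geqslant p_0$ and put $w(z)=\sigma^{1/q_0}z^{q/q_0}$. This monomial maps the annulus $1/32<|z|<32$ into the annulus $\mathcal W$ of Lemma 3. Let $g(z)$ be the first component of $U^\delta(w(z))$. Then $g(2^{j/N})=x^\delta(\mu_j)$.

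The constant Laurent coefficient $g_0$ is the mean of $g$ over $|z|=1$. The function $\xi(w(z))$ is holomorphic for $|z|<32$, so its mean is $\xi(0)=x^*$. By Eq. (9),

$$\|g_0-x^*\|\leqslant\delta\nu^{-p_0}$$

Also $\|g\|\leqslant B:=1+\max_{|w|^{q_0}\leqslant\mu_0}\|\xi(w)\|$. Lemma 5 yields

$$\Big\|\sum_j\alpha_jx^\delta(\mu_j)-x^*\Big\|\leqslant\delta\nu^{-p_0}+B\,2^{-N}$$

Since $\mu_j\geqslant\nu$, Lemma 4 and Lemma 2(1), applied to the measured data, give

$$\|u_j-u^\delta(\mu_j)\|\leqslant B'\nu^{-1/2}\mathrm e^{-\kappa\nu J},\qquad B'^2=\frac{\lambda_+}{\lambda_-}\big((\|a\|+1)^2+4n\big)$$

These errors enter $\hat x$ with total weight at most $2^{7N}$. Because $\nu\leqslant1/2$, increasing $p$ absorbs $B$ and $B'\nu^{-1/2}$, and Eq. (12) follows.

If $\Omega^*\ne\varnothing$, then $\eta$ is holomorphic on the whole disc. The same argument applies to the second component of $U^\delta$, with $\eta$ in place of $\xi$. ∎

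For fixed valid $q$ and $\sigma$, Theorem 1 already gives the order $\delta$, because $N$ and then $J$ can be taken arbitrarily large. In particular, the data error is not multiplied by the size of the weights. However, $q_0$ and $\mu_0$ are usually unknown. The following algorithm needs only $\delta$. Put $B_\ell=2^{\ell\cdot\ell!}$ for $\ell\geqslant1$.

**Algorithm 2** Proximal point-like algorithm with parameter selection

Input: Measured data and an error bound $\delta\in(0,1/4]$.

(1) Set $N=\lceil\log_2(1/\delta)\rceil$ and $L=\max\{\ell:B_\ell\leqslant N\}$.

(2) For $\ell=1,\dots,L$, run Algorithm 1 with $q=\ell!$, $\sigma=2^{-6q}$ and $J=NB_\ell$. Call the result $(\hat x_\ell,\hat y_\ell)$.

(3) Set $\bar x_L=\hat x_L$. For $\ell=L-1,\dots,1$, let $\bar x_\ell$ be the projection of $\hat x_\ell$ onto the ball with center $\bar x_{\ell+1}$ and radius $\delta B_{\ell+1}$. Define $\bar y_\ell$ from the $\hat y_\ell$ in the same way.

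(4) Return $(\bar x_1,\bar y_1)$.

**Theorem 2** Consider any instance of problem (1), and choose the parameters so that $\gamma\in(0,2)$ and Eq. (6) hold. There are $C,\delta_0>0$, depending only on the exact data, $\gamma$ and $\lambda_\pm$, such that for all $0<\delta\leqslant\delta_0$ and all $\delta$-admissible data, Algorithm 2 returns

$$\|\bar x_1-x^*\|\leqslant C\delta\tag{13}$$

after at most $6\lceil\log_2(1/\delta)\rceil^3$ steps of Eq. (10). If $\Omega^*\neq\varnothing$, then also $\|\bar y_1-y^*\|\leqslant C\delta$, where $(x^*,y^*)\in\Omega^*$ is independent of $\delta$ and of the measurement.

**Proof** Since $B_{\ell+1}\geqslant2B_\ell$, the number of steps is at most

$$(2N+1)N\sum_{\ell\leqslant L}B_\ell\leqslant3N^2\cdot2B_L\leqslant6N^3$$

Choose $\ell_0$ so that every $\ell\geqslant\ell_0$ satisfies

$$\ell\geqslant q_0,\qquad2^{-\ell!}\leqslant\mu_0,\qquad\ell\geqslant11p+2,\qquad\kappa2^{(\ell-11)\ell!}\geqslant8\ln2$$

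Put $\delta_0=2^{-B_{\ell_0}}$. Then $\delta\leqslant\delta_0$ implies $L\geqslant\ell_0$.

Let $\ell_0\leqslant\ell\leqslant L$. The integer $q=\ell!$ is a multiple of $q_0$, and we have $32^q\sigma=2^{-q}\leqslant\mu_0$ and $\nu=2^{-11q}$. Furthermore,

$$\delta<2^{1-N}\leqslant1/N\leqslant1/B_\ell\leqslant\nu^p$$

so Theorem 1 applies. Since $\kappa\nu J\geqslant8N\ln2$ and $2^{-N}\leqslant\delta$, it gives

$$\|\hat x_\ell-x^*\|\leqslant3\cdot2^{11pq}\delta\leqslant\delta B_\ell\tag{14}$$

We claim that $\|\bar x_\ell-x^*\|\leqslant\delta B_\ell$ for $\ell_0\leqslant\ell\leqslant L$. For $\ell=L$ this is Eq. (14). If it holds for $\ell+1$, the ball used to define $\bar x_\ell$ contains $x^*$. Projection onto that ball cannot increase the distance to $x^*$, so Eq. (14) proves the claim for $\ell$.

For the remaining levels we use only $\|\bar x_\ell-\bar x_{\ell+1}\|\leqslant\delta B_{\ell+1}$. This gives

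$$\|\bar x_1-x^*\|\leqslant\delta B_{\ell_0}+\delta\sum_{\ell=2}^{\ell_0}B_\ell\leqslant3B_{\ell_0}\delta$$

If $\Omega^*\neq\varnothing$, the argument for $\bar y_1$ is identical. ∎

**Remark 1** Exact data are $\delta$-admissible for every $\delta$. Letting $\delta\to0$, the outputs therefore converge to a point of $\Omega^*$ under the hypothesis of Theorem 3 of Ref. [1]. Their matrix part converges to $x^*$ without that hypothesis.

**Remark 2** The output can be made exactly sparse and positive semidefinite. Set to zero the prohibited entries of $\bar x_1$, together with every row and column whose diagonal entry is prohibited. This orthogonal projection fixes $x^*$, so the result is within $C\delta$ of $x^*$ and has least eigenvalue at least $-C\delta$. If that eigenvalue is negative, add its absolute value to every permitted diagonal entry. The final error is at most $(1+\sqrt{2n})C\delta$.

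**Remark 3** Theorem 2 is asymptotic, and the constants in its proof can be extremely unfavorable. It also assumes exact arithmetic. Rounding errors in the $u_j$, unlike data errors, can be amplified by up to $2^{7N}$, so our estimates require the individual runs to be accurate to about $\delta^8$.

## 4 Examples and Lower Bounds

The examples in this section are analyzed exactly.

**Example 1** Let $n=2$, $M_a=I$, $K_a=\mathrm{diag}(1,2)$, $X_e=(1,0)^{\mathrm T}$ and $\Lambda_e=1$. Then $x^*=a$ is positive definite and $(a,0)\in\Omega^*$.

Replace $X_e$ by $X^\delta=(1,\delta)^{\mathrm T}$. The constraints now force $K_{22}=M_{22}$, and the solution becomes $M=K=\mathrm{diag}(1,3/2)$. This solution is positive definite, so a multiplier exists and the basic method converges to it. Its distance from $x^*$ is $1/\sqrt2$ for every $\delta>0$.

The measured data are admissible both for the original instance and for the instance in which they are exact. Any output is at distance at least $1/(2\sqrt2)$ from one of the two solutions. Thus no method satisfies Eq. (13) with $C$ and $\delta_0$ uniform over a neighborhood of this instance.

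The example also shows that $\delta$ must be supplied. A method that does not use $\delta$ and converges for all instances must return the solution of the supplied problem, which here is discontinuous in the data. This is Bakushinskii's argument [24].

**Example 2** This example adapts the chain of square roots in Sturm's construction [13] to problem (1). Fix $d\geqslant1$ and $n=3d+3$. Name the coordinate vectors of $\mathrm R^n$

$$b_0,\ b_1,\quad v_0,\dots,v_d,\quad f_1,\dots,f_d,\quad g_1,\dots,g_d$$

Subscripts of $b$, and of $c$ and $e$ below, are read modulo 2. Let $M_a=I$ and $\Lambda_e=0$. Let $X_e$ have the $2d+1$ independent columns

$$v_0,\qquad f_i-v_i-v_{i-1},\qquad g_i-b_{i-1}+v_i\qquad(1\leqslant i\leqslant d)$$

The matrix $K_a$ has diagonal entries $n$. Its entries at the symmetric positions $\{b_0,b_1\}$, $\{v_i,b_{i-1}\}$ and $\{f_i,g_i\}$, $1\leqslant i\leqslant d$, are zero, and all its other entries are $1$. It is positive definite by diagonal dominance.

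The measured data differ from these in a single entry: the first column of $X^\delta$ is $v_0-\delta b_0$.

**Theorem 3** In Example 2, $\Omega^*=\varnothing$. There is $c_*>0$, depending only on $d$, such that the following hold for all sufficiently small $\delta$.

(1) For every $\mu>0$, $\|x^\delta(\mu)-x^*\|\geqslant c_*\delta^{2^{-d}}$. The same holds if the barrier is omitted from Eq. (7) and the minimum is taken over $\mathcal C$.

(2) Apply the basic method to the measured data, with any positive parameters and any starting point. For every $k\geqslant0$,

$$\max\{\|x^k-x^*\|,\|x^{k+1}-x^*\|\}\geqslant\frac{c_*\,\delta^{2^{-d}}}{1+2(1+\max\{r_1,r_2\})/\gamma}$$

**Proof** We first find $x^*=(M^*,K^*)$. Since $\Lambda_e=0$, we have $M^*=I$. Write a feasible $K$ as $V^{\mathrm T}V$. Then $VX_e=0$, that is,

$$Vv_0=0,\qquad Vf_i=Vv_i+Vv_{i-1},\qquad Vg_i=Vb_{i-1}-Vv_i$$

If $Vv_{i-1}=0$, the prescribed zeros give

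$$0=\langle Vf_i,Vg_i\rangle=\langle Vv_i,Vb_{i-1}\rangle-\|Vv_i\|^2=-\|Vv_i\|^2$$

By induction, all $Vv_i$ and $Vf_i$ vanish, and $Vg_i=Vb_{i-1}$. Also $Vb_0\perp Vb_1$. Hence the feasible matrices are exactly

$$K=\tau_0c_0c_0^{\mathrm T}+\tau_1c_1c_1^{\mathrm T}\quad(\tau_0,\tau_1\geqslant0),\qquad c_j=b_j+\sum_{i-1\equiv j\ (\mathrm{mod}\ 2)}g_i$$

The vectors $c_0,c_1$ are orthogonal and $K_a>0$. Thus $K^*$ has the coefficients $\tau_j=c_j^{\mathrm T}K_ac_j/\|c_j\|^4>0$, and

$$c_j^{\mathrm T}(K_a-K^*)c_j=0\qquad(j=0,1)\tag{15}$$

Next we construct a feasible point for the measured data. Let $e_0,e_1$ be an orthonormal basis of $\mathrm R^2$, and put $\theta_i=\delta^{2^{-i}}$. Define $V\in\mathrm R^{2\times n}$ by

$$Vb_j=e_j,\qquad Vv_i=\theta_ie_i,\qquad Vf_i=\theta_ie_i+\theta_{i-1}e_{i-1},\qquad Vg_i=e_{i-1}-\theta_ie_i$$

Then $VX^\delta=0$, $Vb_0\perp Vb_1$, $Vv_i\perp Vb_{i-1}$, and $\langle Vf_i,Vg_i\rangle=\theta_{i-1}-\theta_i^2=0$. Therefore $z=(0,V^{\mathrm T}V)$ lies in $\mathcal C\cap\ker\mathcal A^\delta$. Moreover, $\|z\|\leqslant1/c_*$ for some $c_*>0$ depending only on $d$.

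Put $\theta=\theta_d$ and $\phi=v_d+f_d-g_d$. Since $\theta_i\leqslant\theta^2$ for $i<d$,

$$V^{\mathrm T}V=c_0c_0^{\mathrm T}+c_1c_1^{\mathrm T}+\theta(c_d\phi^{\mathrm T}+\phi c_d^{\mathrm T})+O(\theta^2)$$

The supports of $c_d$ and $\phi$ are disjoint, and all entries of $K_a$ between them equal $1$. Hence $\phi^{\mathrm T}K_ac_d=\|c_d\|^2\geqslant1$. Also $\phi^{\mathrm T}K^*c_d=0$, because $K^*c_d$ is a multiple of $c_d$. With Eq. (15), we obtain for small $\delta$

$$\langle a-x^*,z\rangle=2\theta\|c_d\|^2+O(\theta^2)\geqslant\theta\tag{16}$$

If $(x^*,y)\in\Omega^*$, the inner product of $x^*-a-\mathcal A^*y\in\mathcal C$ with $z$ would give $0\leqslant-\theta+\delta\|y\|/c_*$. This fails as $\delta\to0$, so $\Omega^*=\varnothing$.

Now let $x'\in E$ satisfy

$$x'-a-(\mathcal A^\delta)^*y'\in\mathcal C\quad\text{for some }y'\tag{17}$$

Taking the inner product with $z$ gives $\langle x'-a,z\rangle\geqslant0$. By Eq. (16), $\langle x'-x^*,z\rangle\geqslant\theta$, and so $\|x'-x^*\|\geqslant c_*\theta$.

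Both regularized solutions in (1) satisfy Eq. (17) by their optimality conditions. For (2), recall that $P_{\mathcal C}(\Theta)-\Theta\in\mathcal C$ for every $\Theta\in E$. By Eq. (5), condition (17) holds with $y'=2\tilde y^k-y^k$ and

$$x'=(I+R)\tilde x^k-Rx^k=x^k+\gamma^{-1}(I+R)(x^{k+1}-x^k)$$

The triangle inequality completes the proof. ∎

For each fixed $d$, Algorithm 2 has error $O(\delta)$ on the same data. Our last result shows that this order is optimal. Replacing $a$ by $\tau a$, with $\tau>0$, leaves the zero patterns unchanged and replaces $x^*$ by $\tau x^*$.

**Theorem 4** Consider an instance with $x^*\neq0$ and any rule that maps measured data and $\delta$ to an element of $E$. Let $\varepsilon(\tau,\delta)$ be the supremum of its error over all $\delta$-admissible data for the instance with $a$ replaced by $\tau a$. For all but countably many $\tau>0$,

$$\limsup_{\delta\to0}\frac{\varepsilon(\tau,\delta)}\delta\geqslant\frac{\|x^*\|}{\|a\|}$$

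**Proof** Every exceptional $\tau$ belongs to one of the sets

$$\mathcal T_k=\{\tau:\ \varepsilon(\tau,\delta)<\delta\|x^*\|/\|a\|\ \text{ for all }0<\delta\leqslant1/k\},\qquad k=1,2,\dots$$

Suppose that distinct $\tau,\tau'\in\mathcal T_k$ satisfy $\delta:=|\tau-\tau'|\,\|a\|/2\leqslant1/k$. The data $\frac12(\tau+\tau')a$, $X_e$, $\Lambda_e$ are $\delta$-admissible for both instances. The triangle inequality then gives

$$|\tau-\tau'|\,\|x^*\|\leqslant\varepsilon(\tau,\delta)+\varepsilon(\tau',\delta)<|\tau-\tau'|\,\|x^*\|$$

which is impossible. Distinct points of $\mathcal T_k$ are therefore more than $2/(k\|a\|)$ apart, and each $\mathcal T_k$ is countable. ∎

## 5 Conclusions

We have extended the convergence theorem of Dai and Wang to problems that have no Lagrangian multiplier and whose modal data are inexact. Given correct zero patterns and a known, sufficiently small error bound $\delta$, a regularized and extrapolated form of their iteration recovers the exact-data mass and stiffness matrices with error $O(\delta)$ on each fixed instance. This order is optimal in the sense of Theorem 4, whereas penalization and early stopping can be restricted to arbitrarily small powers of $\delta$. The analysis assumes exact arithmetic, and its constants necessarily depend on the instance. We have not tested the method numerically, and a parameter selection with practical constants remains to be found.

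## References

[1] DAI H, WANG K K. Proximal point-like method for updating simultaneously mass and stiffness matrices of finite element model[J]. Transactions of Nanjing University of Aeronautics and Astronautics, 2020, 37(1): 1-12.

[2] BARUCH M. Optimization procedure to correct stiffness and flexibility matrices using vibration tests[J]. AIAA Journal, 1978, 16(11): 1208-1210.

[3] KABE A M. Stiffness matrix adjustment using mode data[J]. AIAA Journal, 1985, 23(9): 1431-1436.

[4] YUAN Q. Proximal-point method for finite element model updating problem[J]. Mechanical Systems and Signal Processing, 2013, 34: 47-56.

[5] YUAN Q, DAI H. The matrix pencil nearness problem in structural dynamic model updating[J]. Journal of Engineering Mathematics, 2015, 93(1): 131-143.

[6] CHAMBOLLE A, POCK T. A first-order primal-dual algorithm for convex problems with applications to imaging[J]. Journal of Mathematical Imaging and Vision, 2011, 40(1): 120-145.

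[7] HE B S, YUAN X M. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective[J]. SIAM Journal on Imaging Sciences, 2012, 5(1): 119-149.

[8] MALITSKY Y. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems[EB/OL]. arXiv:1706.02602, 2017.

[9] JIANG X. Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming[EB/OL]. arXiv:2607.08035, 2026.

[10] DING L, YANG J. A triangular log-det PDHG for semidefinite programming: Complementarity selection and global linear convergence[EB/OL]. arXiv:2611.03638, 2026.

[11] BURGER M, OSHER S. Convergence rates of convex variational regularization[J]. Inverse Problems, 2004, 20(5): 1411-1421.

[12] MIRCIU D E, BENNING M, RESMERITA E. Primal-dual methods and acceleration for Morozov and equality constrained regularization[EB/OL]. arXiv:2608.27106, 2026.

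[13] STURM J F. Error bounds for linear matrix inequalities[J]. SIAM Journal on Optimization, 2000, 10(4): 1228-1248.

[14] NISHIJIMA M, LI G, LOURENÇO B F. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: Qualitative estimates and asymptotic tightness[EB/OL]. arXiv:2608.09013, 2026.

[15] FIACCO A V, McCORMICK G P. Nonlinear programming: Sequential unconstrained minimization techniques[M]. New York: Wiley, 1968.

[16] BACH F. On the effectiveness of Richardson extrapolation in machine learning[EB/OL]. arXiv:2002.02835, 2020.

[17] SIDI A. Practical extrapolation methods: Theory and applications[M]. Cambridge: Cambridge University Press, 2003.

[18] BASU S, MOHAMMAD-NEZHAD A. On the complexity of analyticity in semi-definite optimization[J]. Advances in Applied Mathematics, 2024, 156: 102670.

[19] MORGAN A P, SOMMESE A J, WAMPLER C W. Computing singular solutions to nonlinear analytic systems[J]. Numerische Mathematik, 1991, 58: 669-684.

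[20] LEPSKII O V. On a problem of adaptive estimation in Gaussian white noise[J]. Theory of Probability and Its Applications, 1991, 35(3): 454-466.

[21] KAHAN W. Conserving confluence curbs ill-condition[R]. Berkeley: University of California, 1972.

[22] ZENG Z. Computing multiple roots of inexact polynomials[J]. Mathematics of Computation, 2005, 74: 869-903.

[23] BOCHNAK J, COSTE M, ROY M F. Real algebraic geometry[M]. Berlin: Springer-Verlag, 1998.

[24] BAKUSHINSKII A B. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion[J]. USSR Computational Mathematics and Mathematical Physics, 1984, 24(4): 181-182.
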